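# An Admissible Minimax Estimator of a Normal Mean for Which Every Estimator of Its Risk or Distribution Is Inconsistent Outside a Countable Set

Claude

*Autonomous unpublished manuscript*

**Summary**: Leeb and Pötscher showed that the risk or distribution of several shrinkage estimators cannot be estimated uniformly consistently. We show that pointwise consistency can be impossible as well. Consider samples from $N(\theta,I_k)$, $k\ge3$. We construct a generalized Bayes estimator, with a prior depending on sample size, that is admissible and minimax at every sample size. Every estimator of its risk, or of its distribution function at a given argument, is inconsistent at all but countably many $\theta$. The limit superior of the error probability, maximized over the tolerance, is at least 1/2 outside a countable set and equals 1 outside a set of Hausdorff dimension zero. Neither the constant 1/2 nor the countable exception can be improved. For the risk, we characterize the sets of sample sizes along which failure can be forced outside a countable set, or outside a null set. For minimax Bayes estimators with a fixed prior, the largest Hausdorff dimension on which failure can be forced is $k-2$.

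## 1. Introduction and Overview

A shrinkage estimator has a risk and a distribution that depend on the unknown parameter, so any report of its precision is itself an estimate. Leeb and Pötscher (2002) proved that such estimates are unreliable for the James-Stein estimator, for Lasso-type estimators, and for hard thresholding. Their bounds concern the supremum of the error probability over a shrinking neighborhood of the origin, and they point out that pointwise consistent estimators are usually easy to find. This leaves open whether the supremum can be removed. Can the precision of a good estimator be impossible to estimate even when the parameter is held fixed?

We show that this can happen almost throughout the parameter space. Let $Y_1,\dots,Y_n$ be independent $N(\theta,I_k)$, $k\ge3$. We construct an estimator $\hat\theta_n$ that is admissible and strictly dominates the sample mean for every $n$. If $F_{n,\theta}$ is the cdf of $n^{1/2}(\hat\theta_n-\theta)$, then for every $t$ and every estimator $\hat F_n(t)$

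$$\sup_{\delta>0}\ \limsup_{n\to\infty}P_{n,\theta}\big(|\hat F_n(t)-F_{n,\theta}(t)|>\delta\big)\ge 1/2\tag{1.1}$$

holds for all but countably many $\theta$. The left side equals 1 outside a set of Hausdorff dimension zero. The same statements hold for the risk. They apply in particular to every version of the bootstrap and of subsampling.

The difficulty lies in the requirement of minimaxity. Without it, a rapidly oscillating distribution is obtained simply by rounding the sample mean to a grid of mesh $n^{-1/2}$. A minimax estimator, however, can differ noticeably from the sample mean only for parameters in a set of local volume $O(1/n)$ (Lemma A.1). This is just enough room, because the harmonic series diverges. Our estimator shrinks towards a piece of a lattice with mesh of order $n^{-(k-2)/(2k)}$, and we move the lattice with $n$ so that it revisits every point at bounded intervals of $\log n$. We also prove that the slow decay of the volumes is indispensable. For example, along the perfect squares the risk of any minimax estimator can be estimated consistently at almost every $\theta$.

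The closest earlier results are those of Leeb and Pötscher (2002) and their extensions to model selection and to other penalized estimators (Leeb and Pötscher (2006, 2008), Pötscher and Leeb (2009), Pötscher and Schneider (2009)). These bound a supremum over $\theta$. At fixed $\theta$, Beran (1997) characterizes failure of the parametric bootstrap, and Samworth (2003) examines modifications that restore consistency. Putter and van Zwet (1996) give conditions under which substitution estimators are consistent outside a set of first category. Subsampling is consistent wherever a limit distribution exists (Politis and Romano (1994)), so an example like ours must involve distributions that fail to converge. We know of no earlier pointwise impossibility result for the precision of an admissible minimax estimator.

Several ingredients are borrowed. The estimators are the multiple shrinkage estimators of George (1986), built from the harmonic prior of Stein (1981); see Bhagwat, Strawderman, and George (2026) for recent work on this class. The lattice mesh is the critical one in the theory of perforated domains (Cioranescu and Murat (1982)). Superefficiency on an uncountable set along a subsequence goes back to Le Cam (1953). The passage from a two-point inequality to a countable exceptional set was used for superefficiency by Vovk (2009).

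Section 2 states the results for shrinkage estimators. Section 3 gives pointwise lower and upper bounds for general estimands that depend on sample size. The proofs are in two appendices.

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(z,\rho)$ is a closed ball, and dimension means Hausdorff dimension. The vector $Z$ is $N(0,I_k)$, with density $f$ and cdf $\Phi_k$. Inequalities between vectors are coordinatewise. The positive constants $c$ and $C$ depend only on $k$ and may change from line to line.

## 2. Pointwise Lower Bounds for Estimating the Precision of Minimax Estimators

Let $P_{n,\theta}$ be the law of $n$ independent $N(\theta,I_k)$ observations with mean $\bar Y$. For an estimator $\hat\theta_n$ put

$$R_n(\theta)=nE_{n,\theta}\|\hat\theta_n-\theta\|^2,\qquad F_{n,\theta}(t)=P_{n,\theta}\big(n^{1/2}(\hat\theta_n-\theta)\le t\big).$$

We call $\hat\theta_n$ *minimax* if $R_n(\theta)\le k$ for all $n$ and $\theta$. We assume $k\ge3$, since otherwise $\bar Y$ is the only minimax estimator. A *precision measure* $\varphi_n(\theta)$ is either $R_n(\theta)$ or $F_{n,\theta}(t)$ for a fixed $t\in\mathbb R^k$.

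For a possibly randomized estimator $\hat\varphi_n$ of $\varphi_n(\theta)$, write

$$p_{n,\theta}(\delta)=P_{n,\theta}\big(|\hat\varphi_n-\varphi_n(\theta)|>\delta\big),\qquad p^*(\theta)=\sup_{\delta>0}\limsup_{n\to\infty}p_{n,\theta}(\delta).\tag{2.1}$$

Thus $\hat\varphi_n$ is consistent at $\theta$ exactly when $p^*(\theta)=0$. When we work *along* an infinite set $\mathcal N\subseteq\mathbb N$, the limit superior is restricted to $n\in\mathcal N$.

### 2.1 Multiple Shrinkage Estimators

Let $\nu$ be a non-zero finite discrete measure on $\mathbb R^k$, whose atoms we call *targets*. Put $m(x)=E\|x+Z\|^{2-k}$. The posterior mean under the prior density $\sum_a\nu(a)\|\theta-a\|^{2-k}$ is

$$\hat\theta_n=\bar Y+n^{-1/2}(\nabla\log M)(n^{1/2}\bar Y),\qquad M(x)=\sum_a\nu(a)\,m(x-n^{1/2}a).\tag{2.2}$$

The next statement is essentially known from Brown (1971), Stein (1981), and George (1986). We include a short proof that allows infinitely many targets.

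**Proposition 2.1**: For every such $\nu$ and every $n$, the estimator (2.2) is admissible and satisfies $R_n(\theta)<k$ for all $\theta$.

### 2.2 Inconsistency Outside a Countable Set

**Theorem 2.2**: There are finite sets $A_n\subset\mathbb R^k$ with the following property. Let $\hat\theta_n$ be given by (2.2), with $\nu$ the counting measure on $A_n$. Let $\varphi_n$ be any of its precision measures, and let $\hat\varphi_n$ be any estimator of $\varphi_n(\theta)$. Then:

(a) $p^*(\theta)\ge1/2$ for all but countably many $\theta$.

(b) $p^*(\theta)=1$ outside a set of dimension zero.

(c) If $\varphi_n=R_n$ and $0<\delta<(k-2)/2$, then $\limsup_n p_{n,\theta}(\delta)>0$ for all but countably many $\theta$.

The exceptional sets depend on $\hat\varphi_n$. The tolerance needed in (a) and (b) may depend on $\theta$ and may be small. Part (c) shows that large errors persist too. Its range of $\delta$ is the full range in the worst-case bound for the James-Stein estimator (Leeb and Pötscher (2002), Remark 2.1).

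No choice of $\hat\theta_n$ gives a better version of part (a):

**Theorem 2.3**: Let $\varphi_n$ be a precision measure of any estimator with finite risk.

(a) For every countable set there is a $\hat\varphi_n$ that is consistent at all its points.

(b) There is a $\hat\varphi_n$ with $p^*(\theta)\le1/2$ for uncountably many $\theta$.

**Remark 2.1**: The limit superior in (2.1) is essential. For any minimax estimator, Lemma A.1 and Kronecker's lemma give $\sum_{n\le N}W_n(\theta)=o(\log^2N)$ for almost every $\theta$, with $W_n$ defined there. At such $\theta$, the constant estimates $k$ and $\Phi_k(t)$ err by more than a given $\delta$ at only $o(\log^2N)$ of the first $N$ sample sizes.

### 2.3 The Role of the Sample Sizes

The next result says exactly how many sample sizes the phenomenon needs.

**Theorem 2.4**: Let $\mathcal N\subseteq\mathbb N$ be infinite.

(a) There is a minimax $\hat\theta_n$ such that every estimator of $R_n(\theta)$ is consistent along $\mathcal N$ at only countably many $\theta$ if and only if

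$$\liminf_{x\to\infty}x^{-1}\#(\mathcal N\cap[1,x])>0.\tag{2.3}$$

(b) There is a minimax $\hat\theta_n$ such that every estimator of $R_n(\theta)$ is consistent along $\mathcal N$ only on a Lebesgue null set if and only if

$$\sum_{n\in\mathcal N}1/n=\infty.\tag{2.4}$$

In both sufficiency statements $\hat\theta_n$ can be chosen admissible, and so that the conclusion holds for every precision measure.

Along the primes, for instance, failure can be forced almost everywhere, but not outside a countable set.

### 2.4 Priors That Do Not Depend on Sample Size

The prior in Theorem 2.2 changes with $n$. With a fixed prior, consistent estimation can still be impossible on every open set, but the set of forced failure loses exactly two dimensions.

**Theorem 2.5**: (a) Let $G_j=2^{-j}\mathbb Z^k\cap[-j,j]^k$, let $\nu_j$ be the counting measure on $G_j$, and use

$$\nu=\sum_{j\ge1}j^{-k-2}2^{-jk}\nu_j\tag{2.5}$$

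in (2.2) for all $n$. For every precision measure and every $\hat\varphi_n$, the set $\{\theta:p^*(\theta)=1\}$ contains a dense $G_\delta$ set and has dimension at least $k-2$ in every ball.

(b) Let $\Pi$ be any non-zero prior measure, not depending on $n$, with $\int f(y-\theta)\Pi(d\theta)<\infty$ for all $y$. Suppose its posterior mean is minimax for every $n$. Then, outside a set of dimension at most $k-2$, we have $R_n(\theta)\to k$ and $F_{n,\theta}(t)\to\Phi_k(t)$ for all $t$.

## 3. Pointwise Bounds for Sample-Size-Dependent Estimands: Some General Results

In this section $\varphi_n$ is an arbitrary real function on $\mathbb R^k$, and $p^*$ is taken along a given infinite set $\mathcal N$. For the first two lemmas the model need not be Gaussian. We assume only that the measures are mutually absolutely continuous and that, for some $K$,

$$E_{n,\vartheta}\big(dP_{n,\theta}/dP_{n,\vartheta}\big)^2\le\exp(Kn\|\theta-\vartheta\|^2).\tag{3.1}$$

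The model of Section 2 satisfies (3.1) with $K=1$. Randomization leaves likelihood ratios unchanged, so randomized estimators are covered. We start with a standard multiple-hypothesis bound.

**Lemma 3.1**: If $\theta_1,\dots,\theta_J\in B(z,Dn^{-1/2})$ and the values $\varphi_n(\theta_j)$ are pairwise more than $2\delta$ apart, then

$$\sum_{j=1}^J\big(1-p_{n,\theta_j}(\delta)\big)^2\le\exp(KD^2).$$

Section 3 of Leeb and Pötscher (2002) derives worst-case bounds from oscillation of $\varphi_n$ on one sequence of sets. For pointwise bounds we require oscillation on every small ball, but allow the sample sizes that display it to depend on the ball.

We say that $(\varphi_n)$ *resolves* a bounded set $U$ if there is a $\kappa>0$ such that, for all sufficiently small $\rho$ and all $z\in U$, there are $n_1,\dots,n_k\in\mathcal N\cap[\kappa\rho^{-2},\rho^{-2}]$ with

$$\max_{i\le k}|\varphi_{n_i}(\theta)-\varphi_{n_i}(\vartheta)|\ge\kappa\|\theta-\vartheta\|/\rho\qquad\text{for all }\theta,\vartheta\in B(z,\rho).\tag{3.2}$$

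**Lemma 3.2**: If $(\varphi_n)$ resolves $U$, then for every $\hat\varphi_n$ the set $\{\theta\in U:p^*(\theta)<1/2\}$ is countable, and $\{\theta\in U:p^*(\theta)<1\}$ has dimension zero.

The last lemma provides the matching positive results.

**Lemma 3.3**: Consider the Gaussian model of Section 2.

(a) For every countable set, some estimator has $p^*=0$ on that set.

(b) If all $\varphi_n$ are Borel functions, some estimator has $p^*\le1/2$ on an uncountable set.

(c) Suppose all $\varphi_n$ are continuous. Suppose also that, for every $j\ge1$ and every finite family of open balls, there are arbitrarily large integers $N$ such that each ball contains points $z,\tilde z$ with

$$\|z-\tilde z\|=jN^{-1/2},\qquad|\varphi_n(z)-\varphi_n(\tilde z)|\le1/j\quad\text{for all }n\in\mathcal N,\ n\le N.\tag{3.3}$$

Then some estimator has $p^*=0$ on an uncountable set.

## Appendix A: Proofs for Section 2

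**Lemma A.1**: Let $\hat\theta_n$ be minimax, and put $W_n(\theta)=nE_{n,\theta}\|\hat\theta_n-\bar Y\|^2$. Then:

(a) $\int W_n(\theta)f(\theta)\,d\theta\le4k/(n+1)$.

(b) $W_n\le4k$, $\ 0\le k-R_n\le2(kW_n)^{1/2}$, and $|F_{n,\theta}(t)-\Phi_k(t)|\le CW_n(\theta)^{1/3}$.

(c) $|R_n(\theta)-R_n(\vartheta)|\le C_0n^{1/2}\|\theta-\vartheta\|$, where $C_0\ge1$ depends only on $k$.

**Proof**: (a) Under the prior $N(0,I_k)$ the Bayes estimator is $\theta^*=n\bar Y/(n+1)$. The Bayes risk of $\hat\theta_n$ does not exceed that of $\bar Y$. Hence, under the joint law,

$$E\|\hat\theta_n-\theta^*\|^2\le E\|\bar Y-\theta^*\|^2=k/(n(n+1)).$$

Now apply the triangle inequality in $L^2$.

(b) The first two claims also follow from that inequality. For the third, Markov's inequality gives the bound $ku+W_n/u^2$ for every $u>0$; optimize over $u$.

(c) Put $\xi=n^{1/2}(\hat\theta_n-\theta)$ and $Z=n^{1/2}(\bar Y-\theta)$. Differentiation in the exponential family gives $n^{-1/2}\nabla R_n(\theta)=E_{n,\theta}(\|\xi\|^2Z-2\xi)$. We have $|Z_i|\le e^{Z_i}+e^{-Z_i}$, and $e^{\pm Z_i-1/2}$ is the likelihood ratio of a parameter at distance $n^{-1/2}$ from $\theta$. Minimaxity at these parameters gives $E_{n,\theta}\|\xi\|^2|Z_i|\le2e^{1/2}(k^{1/2}+1)^2$. ∎

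We next record some facts about $m$. Writing $\|x\|^{2-k}$ as a scale mixture of normal densities gives, with a common constant $c_k$,

$$\|x\|^{2-k}=c_k\int_0^\infty\lambda^{k/2-2}e^{-\lambda\|x\|^2/2}d\lambda,\qquad m(x)=c_k\int_0^1\lambda^{k/2-2}e^{-\lambda\|x\|^2/2}d\lambda.$$

For $s>0$, the integral $\int_0^1\lambda^{s-1}e^{-\lambda\|x\|^2/2}d\lambda$ is of exact order $(1+\|x\|)^{-2s}$. Consequently,

$$m(x)\le\|x\|^{2-k},\qquad|\partial^\alpha m(x)|\le C(1+\|x\|)^{-|\alpha|}m(x)\quad(|\alpha|\le2).\tag{A.1}$$

Moreover, $g_0=\nabla\log m$ has the form $g_0(x)=-\omega(x)x$ with $\omega(x)\ge c(1+\|x\|)^{-2}$. Integration by parts in $\lambda$ gives

$$-\Delta m(x)=x^\top\nabla m(x)+(k-2)m(x)=2c_ke^{-\|x\|^2/2}.\tag{A.2}$$

For $M$ as in (2.2), $g=\nabla\log M$ is at each point a convex combination of translates of $g_0$. By (A.1), $g$ and its Jacobian $\nabla g$ are bounded by $C$.

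**Proof of Proposition 2.1**: By sufficiency and scaling, take $n=1$ and write $X$ for the observation. Stein's identity gives $R_1(\theta)=k+E_\theta(2\Delta M/M-\|g\|^2)(X)$. This is less than $k$ by (A.2).

For admissibility we use Blyth's method with a logarithmic cutoff, as in Brown and Hwang (1982). Let $\pi$ be the prior density, and put $h(\theta)=(1-\log(1+\|\theta\|)/\log L)_+$ for $L\ge2$. The prior $h^2\pi$ is finite and increases to $\pi>0$ as $L\to\infty$. Any estimator dominating (2.2) has continuous risk, by the proof of Lemma A.1(c). It therefore suffices to show that the excess Bayes risk of (2.2) under $h^2\pi$ tends to zero.

Let $\theta,\vartheta$ be independent draws from the $\pi$-posterior given $x$. The excess Bayes risk equals

$$\int\frac{\|\mathrm{Cov}(h^2(\theta),\theta\mid x)\|^2}{E(h^2(\theta)\mid x)}M(x)\,dx.$$

Write the covariance as $\frac12E[(h^2(\theta)-h^2(\vartheta))(\theta-\vartheta)\mid x]$. By the Cauchy-Schwarz inequality, the excess is at most

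$$\int E\big[(h(\theta)-h(\vartheta))^2\|\theta-\vartheta\|^2\mid x\big]M(x)\,dx.\tag{A.3}$$

We have $\|\nabla h\|\le w/\log L$ almost everywhere, where $w(y)=2L/((1+\|y\|)(L+\|y\|))$. Since $\log w$ is 2-Lipschitz,

$$|h(\theta)-h(\vartheta)|\le(\log L)^{-1}w(x)e^{2\|\theta-x\|+2\|\vartheta-x\|}\|\theta-\vartheta\|.$$

Also $E(e^{u^\top(\theta-x)}\mid x)=e^{\|u\|^2/2}M(x+u)/M(x)\le e^{\|u\|^2/2+C\|u\|}$, uniformly in $x$. Thus (A.3) is at most $C(\log L)^{-2}\int Mw^2$. By (A.1) and the rearrangement inequality for radially decreasing functions,

$$\int Mw^2\le\nu(\mathbb R^k)\int\|x\|^{2-k}w(x)^2dx=O(\log L).$$

Hence the excess tends to zero. ∎

For a target $a$, we measure the influence of the other targets by

$$\varepsilon_n(a)=n^{-(k-2)/2}\nu(a)^{-1}\sum_{b\ne a}\nu(b)\|a-b\|^{2-k}.$$

Fix a precision measure of (2.2), and put $\psi_{n,a}(\mu)=\varphi_n(a+n^{-1/2}\mu)$. Let $\psi$ be this function in the case of a single target. It does not depend on $n$ or $a$.

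**Lemma A.2**: (a) The functions $\psi_{n,a}$ and $\psi$ are continuously differentiable. Along any sequence of triples $(\nu,n,a)$ with $\varepsilon_n(a)\to0$, we have $\psi_{n,a}\to\psi$ and $\nabla\psi_{n,a}\to\nabla\psi$ uniformly on compact sets.

(b) The function $\psi$ is not constant, and the vectors $\nabla\psi(\mu)$, $\mu\in\mathbb R^k$, span $\mathbb R^k$.

(c) For the risk, $\psi(0)=2$. If every target is at distance at least $Dn^{-1/2}$ from $\theta$, then $|R_n(\theta)-k|\le C/(1+D)$.

**Proof**: (a) Move $a$ to the origin and normalize $\nu(a)=1$. Then $M=m+\tilde M$, and (A.1) gives $\tilde M(0)\le\varepsilon_n(a)$. It also gives

$$|\partial^\alpha\tilde M(x)|\le C\tilde M(x)\le C\varepsilon_n(a)e^{C\|x\|}\qquad(|\alpha|\le2).$$

Hence $g\to g_0$ and $\nabla g\to\nabla g_0$, boundedly and uniformly on compact sets. Put $d(x)=x+g(x)$. For the risk, $\psi_{n,a}(\mu)=\int\|d(x)-\mu\|^2f(x-\mu)dx$, and the claim follows by differentiation under the integral and dominated convergence.

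For the cdf, note that $I_k+\nabla g_0(x)$ is a posterior covariance matrix. It is positive definite, continuous, and tends to $I_k$ at infinity, so it is bounded below by $cI_k$. The matrix $\nabla g$ is a convex combination of translates of $\nabla g_0$ plus a covariance matrix. Therefore $\nabla d\ge cI_k$, and $d$ is a diffeomorphism of $\mathbb R^k$.

The inverse of $d$ is $C$-Lipschitz, satisfies $\|d^{-1}(y)-y\|\le C$, and has Jacobian determinant $J\le C$. Both $d^{-1}$ and $J$ converge uniformly on compact sets to their single-target versions. Now

$$\psi_{n,a}(\mu)=\int_{y\le t+\mu}f(d^{-1}(y)-\mu)J(y)\,dy.$$

The integrand and its $\mu$-gradient are continuous and bounded by $Ce^{-\|y-\mu\|^2/4}$. The derivative in $\mu_i$ is the integral of the differentiated integrand plus the integral of the integrand over the face $y_i=t_i+\mu_i$. Dominated convergence applies to all these integrals, uniformly for bounded $\mu$.

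(c) Stein's identity gives $EZ^\top g_0(Z)=E(\Delta m/m-\|g_0\|^2)(Z)$. By (A.2),

$$E\|Z+g_0(Z)\|^2=k+E\big[Z^\top g_0(Z)+(\Delta m/m)(Z)\big]=2.$$

Under the distance assumption, (A.1) gives $\|g(n^{1/2}\theta+Z)\|\le C(1+\|Z\|)/(1+D)$. This proves the second claim.

(b) Since $g_0$ is bounded and vanishes at infinity, $\psi(\mu)$ tends to $k$ or to $\Phi_k(t)$, respectively, as $\|\mu\|\to\infty$. The risk is therefore non-constant by (c). For the cdf take $\mu=s\mathbf 1$, where $\mathbf 1=(1,\dots,1)^\top$ and $s\ge1$. On the event $\|Z\|\le s/2$ we have $g_0(\mu+Z)\le-(c/s)\mathbf 1$. Hence, for large $s$,

$$\psi(s\mathbf 1)\ge\Phi_k(t+(c/s)\mathbf 1)-P(\|Z\|>s/2)>\Phi_k(t).$$

Finally, if $v\ne0$ were orthogonal to all gradients, $\psi$ would be constant on every line in direction $v$. It would then equal its limit at infinity everywhere, a contradiction. ∎

**Lemma A.3**: For every precision measure and every $\eta\in(0,1)$ there are $D,\delta,\gamma>0$ with the following property. Whenever $\varepsilon_n(a)\le\gamma$, and for every $\hat\varphi_n$, the ball $B(a,Dn^{-1/2})$ contains a closed ball of radius $\gamma n^{-1/2}$ on which $p_{n,\theta}(\delta)>1-\eta$.

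**Proof**: Choose $D>1$ such that $\psi$ is non-constant on $B(0,D-1)$. Choose $J>e^{D^2}/\eta^2$ points $w_j$ in this ball with distinct values $\psi(w_j)$, and let $4\delta$ be the smallest gap between these values. By Lemma A.2(a) there is a $\gamma\in(0,1)$ such that $\varepsilon_n(a)\le\gamma$ implies $|\psi_{n,a}-\psi(w_j)|<\delta$ on $B(w_j,\gamma)$ for all $j$. If each ball $a+n^{-1/2}B(w_j,\gamma)$ contained a point with $p_{n,\theta}(\delta)\le1-\eta$, Lemma 3.1 would give $J\eta^2\le e^{D^2}$. ∎

Let $A$ be the intersection of a cube of side $\ell$ with a translate of $h\mathbb Z^k$. All cubes are parallel to the axes. Summing over the shells $\|a-b\|_\infty=ih$, $1\le i\le\ell/h$, gives

$$\sum_{b\in A\setminus\{a\}}\|a-b\|^{2-k}\le C\ell^2h^{-k}\qquad(a\in A).\tag{A.4}$$

Let $Q_0,Q_1,\dots$ enumerate the open cubes with rational center and rational side at most 1. The next lemma contains the main construction.

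**Lemma A.4**: Suppose (2.3) holds. There are non-empty finite sets $A_n$, equipped with counting measure, with the following property. For every $\theta_0$ and $\gamma\in(0,1)$ there are a bounded open $U\ni\theta_0$ and numbers $\Lambda,x_0>1$ such that, for all $x\ge x_0$, $z\in U$, and $\|\mu\|\le1/\gamma$, some $n\in\mathcal N\cap[x,\Lambda x]$ and $a\in A_n$ satisfy

$$\|n^{1/2}(z-a)-\mu\|\le\gamma,\qquad\varepsilon_n(a)\le\gamma,\qquad n^{1/2}\|a-b\|\ge x^{1/(2k)}\ \text{ for }b\in A_n\setminus\{a\}.\tag{A.5}$$

**Proof**: By (2.3) there is an integer $L\ge2$ such that the block $\mathcal N\cap[L^j,L^{j+1})$ has at least $L^j$ elements for all large $j$. Assign this block to the cube $Q_i$, where $2^i$ is the largest power of two dividing $j$. The blocks assigned to $Q_i$ recur with period $2^{i+1}$.

Consider such a block. Let $\ell$ be the side of its cube, and put $\eta=\ell^{1/(k+1)}$. The block is covered by at most $L/\eta$ intervals of length $\eta L^j$. Hence, for some $y\in[L^j,L^{j+1})$, at least $\eta L^{j-1}$ of its elements lie in $[y,(1+\eta)y]$. Put

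$$q=\lfloor(\eta L^{j-1})^{1/k}\rfloor,\qquad\Gamma=\eta y^{-1/2}\mathbb Z^k.$$

If $q\ge1$, split $\Gamma$ into the $q^k$ cosets of $q\Gamma$. Give each coset its own sample size $n$ from the elements just found, and let $A_n$ be the intersection of the coset with $Q_i$. Whenever this leaves $A_n$ undefined or empty, put $A_n=\{0\}$.

Fix $Q_i$, and let $j$ be large. Then $q^k\ge\eta y/(2L^2)$. For a sample size assigned to a coset, (A.4) with $h=q\eta y^{-1/2}$ gives

$$\varepsilon_n(a)\le\frac{C\ell^2y}{q^k\eta^k}\le\frac{CL^2\ell^2}{\eta^{k+1}}=CL^2\ell.\tag{A.6}$$

Also $n^{1/2}h\ge q\eta\ge y^{1/(2k)}$ for large $j$.

Let $U$ be the open cube concentric with $Q_i$ and of half its side. Given $z\in U$ and $\|\mu\|\le1/\gamma$, take $a\in\Gamma$ nearest to $z-y^{-1/2}\mu$. For large $j$, uniformly in $z$ and $\mu$, this point lies in $Q_i$. It thus belongs to $A_n$ for the sample size $n$ assigned to its coset. Since $1\le(n/y)^{1/2}\le1+\eta$,

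$$\|n^{1/2}(z-a)-\mu\|\le2\eta k^{1/2}+\eta/\gamma.\tag{A.7}$$

Now choose $Q_i$ so that $\theta_0\in U$ and so that $\ell$ makes the bounds in (A.6) and (A.7) at most $\gamma$. With $\Lambda=L^{2^{i+1}+1}$, every interval $[x,\Lambda x]$ with $x$ large contains an interval $[L^j,L^{j+1})$ whose block is assigned to $Q_i$. ∎

**Proof of Theorem 2.2**: We prove the theorem along any $\mathcal N$ satisfying (2.3), using the sets of Lemma A.4. Since countably many neighborhoods cover $\mathbb R^k$, it suffices to prove each claim near an arbitrary $\theta_0$.

(a), (b) By Lemma A.2(b) there are $\mu_1,\dots,\mu_k$ and $b>0$ such that

$$\max_i|v^\top\nabla\psi(\mu_i)|\ge2b\|v\|\qquad\text{for all }v.$$

By Lemma A.2(a) we can choose $\gamma\in(0,1)$, with $\max_i\|\mu_i\|\le1/\gamma$, such that $\varepsilon_n(a)\le\gamma$ implies

$$\|\nabla\psi_{n,a}-\nabla\psi(\mu_i)\|\le b\quad\text{on }B(\mu_i,2\gamma),\qquad i=1,\dots,k.$$

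Take $U$ and $\Lambda$ from Lemma A.4. For $z\in U$ and small $\rho$, apply that lemma with $x=\gamma^2/(\Lambda\rho^2)$ and $\mu=\mu_i$ to obtain $n_i$ and $a_i$. Since $n_i^{1/2}\rho\le\gamma$, the map $\theta\mapsto n_i^{1/2}(\theta-a_i)$ sends $B(z,\rho)$ into $B(\mu_i,2\gamma)$. For $\theta,\vartheta\in B(z,\rho)$, the mean value theorem gives

$$\max_i|\varphi_{n_i}(\theta)-\varphi_{n_i}(\vartheta)|\ge bx^{1/2}\|\theta-\vartheta\|.$$

Thus $(\varphi_n)$ resolves $U$ with $\kappa=\min(\gamma^2/\Lambda,\,b\gamma\Lambda^{-1/2})$, and Lemma 3.2 applies.

(c) Put $\beta=(k-2)/2-\delta$. By Lemma A.2, choose $\gamma\in(0,1)$ so that $R_n<2+\beta$ on $B(a,\gamma n^{-1/2})$ whenever $\varepsilon_n(a)\le\gamma$. Choose $D$ so that $R_n>k-\beta$ at distance at least $Dn^{-1/2}$ from all targets. Take $U$ and $\Lambda$ from Lemma A.4.

For distinct and sufficiently close $\theta,\vartheta\in U$, apply (A.5) with $z=\theta$, $\mu=0$, and $x=(D+1)^2/\|\theta-\vartheta\|^2$. Then

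$$D+1\le n^{1/2}\|\theta-\vartheta\|\le(D+1)\Lambda^{1/2}.$$

The point $\vartheta$ is at distance at least $Dn^{-1/2}$ from $a$. By the last part of (A.5), the same holds for all other targets once $x$ is large. Hence $R_n(\vartheta)-R_n(\theta)>2\delta$, and

$$p_{n,\theta}(\delta)+p_{n,\vartheta}(\delta)\ge1-\|P_{n,\theta}-P_{n,\vartheta}\|_{TV}\ge2\eta,$$

where $\eta=\Phi_1(-(D+1)\Lambda^{1/2}/2)>0$.

Here $n\to\infty$ as $\|\theta-\vartheta\|\to0$. For every $N$, the bounded set $\{\theta\in U:p_{n,\theta}(\delta)<\eta\text{ for all }n\in\mathcal N,\ n\ge N\}$ therefore contains no arbitrarily close pairs and is finite. Take the union over $N$. ∎

**Proof of Theorem 2.3**: Precision measures are Borel functions of $\theta$ by Fubini's theorem. Apply Lemma 3.3(a) and (b). ∎

**Proof of Theorem 2.4**: (a) Sufficiency was shown in the proof of Theorem 2.2. For necessity, suppose (2.3) fails and $\hat\theta_n$ is minimax. We verify the assumptions of Lemma 3.3(c) for $R_n$. Continuity follows from Lemma A.1(c).

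Fix $j$ and finitely many open balls, contained in a bounded set $V$. Put $\beta=(C_0j^2)^{-2}$. Let $N\to\infty$ along a sequence with $\#(\mathcal N\cap[1,N])=o(N)$, and let $v_N$ be a vector of length $jN^{-1/2}$. For $n\le\beta N$, Lemma A.1(c) gives $|R_n(z)-R_n(z+v_N)|\le1/j$ for every $z$.

For the remaining sample sizes, put $T_N=\sum_{n\in\mathcal N\cap(\beta N,N]}W_n$. By Lemma A.1(a),

$$\int_VT_N=O\big(\#(\mathcal N\cap[1,N])/(\beta N)\big)\to0.$$

For large $N$, each of the balls therefore contains a pair $z,\ z+v_N$ with $T_N(z)+T_N(z+v_N)\le1/(4kj^2)$. By Lemma A.1(b), both risks lie in $[k-1/j,k]$ for all $n\in\mathcal N\cap(\beta N,N]$. This proves (3.3).

(b) If (2.4) fails, Lemma A.1(a) gives $\sum_{n\in\mathcal N}W_n(\theta)<\infty$ almost everywhere. The constant $k$ is then consistent along $\mathcal N$ almost everywhere.

Conversely, assume (2.4). Partition $\mathcal N$ into sets $\mathcal N_0,\mathcal N_1,\dots$, each with a divergent sum of reciprocals. For $n\in\mathcal N_i$ put

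$$h_n=n^{-(k-2)/(2k)},\qquad A_n=Q_i\cap(u_n+h_n\mathbb Z^k),$$

where the $u_n$ are independent and uniform on $[0,h_n)^k$. Replace empty or undefined sets by $\{0\}$, and use the counting measure on $A_n$. By (A.4), $\varepsilon_n(a)\le C\ell_i^2$, where $\ell_i$ is the side of $Q_i$.

For $z\in Q_i$ and large $n\in\mathcal N_i$, the set $A_n$ meets $B(z,n^{-1/2})$ with probability $\mathrm{vol}(B(0,1))/n$. By the second Borel-Cantelli lemma and Fubini's theorem, we can fix the shifts so that the following holds for almost every $z$. For every $\gamma>0$, there are infinitely many $n\in\mathcal N$ with a target $a$ satisfying $\|z-a\|\le n^{-1/2}$ and $\varepsilon_n(a)\le\gamma$.

Given $\eta$, take $D,\delta,\gamma$ from Lemma A.3, and consider the Borel set

$$S=\{\theta:p_{n,\theta}(\delta)\le1-\eta\text{ for all }n\in\mathcal N,\ n\ge N\}.$$

For almost every $z$, infinitely many of the balls $B(z,(D+1)n^{-1/2})$ contain a ball of radius $\gamma n^{-1/2}$ that misses $S$. Such a $z$ is not a density point of $S$, so $S$ is null by Lebesgue's density theorem. Taking the union over $N$ and rational $\eta$ shows that $p^*=1$ almost everywhere. ∎

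**Proof of Theorem 2.5**: (a) The measure (2.5) is finite, since $\#G_j\le(3j2^j)^k$. The sets $G_j$ increase with $j$. For $a\in G_j$ consider $\sum_{b\ne a}\nu(b)\|a-b\|^{2-k}$. By (A.4), the levels $i\ge j$ of (2.5) contribute at most $C\sum_ii^{-k}$. The contribution of the levels $i<j$, summed over all $a\in G_j$, is at most $C\nu(\mathbb R^k)j^22^{jk}$, again by (A.4).

Hence the sum is at most $j^3$ for all but $O(2^{jk}/j)$ points of $G_j$. Call the points satisfying this bound good. With

$$n_j=\big\lceil(j^{k+6}2^{jk})^{2/(k-2)}\big\rceil,$$

every good $a\in G_j$ has $\varepsilon_{n_j}(a)\le1/j$.

For $l\ge2$, let $D_l,\delta_l,\gamma_l$ come from Lemma A.3 with $\eta=1/l$. For large $j$ and good $a\in G_j$, we obtain a ball $B_{l,j,a}\subseteq B(a,D_ln_j^{-1/2})$ of radius $\gamma_ln_j^{-1/2}$ on which $p_{n_j,\theta}(\delta_l)>1-1/l$. If, for every $l$, a point lies in such balls for infinitely many $j$, then $p^*=1$ at that point. For fixed $l$ and $N$, the union of the interiors of the balls with $j\ge N$ is open and dense. Baire's theorem gives the first claim.

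For the dimension we use a Cantor construction of Jarník type; cf. Falconer (1990). Fix $0<s<k-2$, and note that

$$n_j^{-1/2}=o(2^{-j}),\qquad2^{-jk}=o(n_j^{-s/2}).\tag{A.8}$$

Start with an arbitrary closed ball of radius $r_0$, carrying mass one. Let $l_1,l_2,\dots$ take every value $l\ge2$ infinitely often. At stage $i$, choose a large $j_i>j_{i-1}$, and put $h_i=2^{-j_i}$ and $r_i=\gamma_{l_i}n_{j_i}^{-1/2}$. Keep the balls $B_{l_i,j_i,a}$ contained in a ball of stage $i-1$, and divide the mass of each parent equally among its children.

By the count of good points and (A.8), $j_i$ can be taken so large that:

- every parent has at least $c(r_{i-1}/h_i)^k$ children;
- the centers of the children are at least $h_i/2$ apart, and $r_i<h_i/8$;
- every child has mass at most $r_i^s$.

A ball of radius $r\in[r_i,r_{i-1})$, $i\ge2$, meets at most $C\max(1,r/h_i)^k$ balls of stage $i$. Each of these has mass at most $\min\{r_i^s,\,C(h_i/r_{i-1})^kr_{i-1}^s\}$. Use the first bound if $r\le h_i$ and the second otherwise. In both cases the limiting measure of the ball is at most $Cr^s$. By the mass distribution principle, the limit set has dimension at least $s$. On this set $p^*=1$. Let $s\uparrow k-2$.

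(b) Let $M_n$ be the marginal density of $\bar Y$, and put $g_n=n^{-1/2}\nabla\log M_n$. Then $W_n(\theta)=E\|g_n(\theta+n^{-1/2}Z)\|^2$.

We first show that $\|g_n\|\le C$. The posterior mean is a monotone map, since its Jacobian is a positive multiple of a covariance matrix. Thus

$$u^\top\big(g_n(y+n^{-1/2}u)-g_n(y)\big)\ge-\|u\|^2.$$

If $0<\|u\|\le1$ and $u$ makes an angle of at most $\pi/3$ with $g_n(y)\neq 0$, it follows that $\|g_n(y+n^{-1/2}u)\|\ge\|g_n(y)\|/2-1$. The set of these $u$ has a fixed positive normal probability. Since $W_n(y)\le4k$, the bound follows.

Now let $N=2^j\ge8$ and $N/2\le n\le N$. Because the prior is fixed, $M_n(y)=EM_N(y+\tau Z)$ with $\tau^2=1/n-1/N\le1/N$. The bound on $g_N$ places $M_N(y+\tau Z)/M_N(y)$ between $e^{-C\|Z\|}$ and $e^{C\|Z\|}$. Differentiating and applying the Cauchy-Schwarz inequality gives $\|g_n(y)\|^2\le CE\|g_N(y+\tau Z)\|^2$. Hence

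$$W_n(\theta)\le CE\|g_N(\theta+\sigma Z)\|^2,\qquad\sigma^2=1/n+\tau^2\in[1/N,3/N].$$

Put $H_N(\vartheta)=E\|g_N(\vartheta+2N^{-1/2}Z)\|^2=EW_N(\vartheta+(3/N)^{1/2}Z)$. A comparison of normal densities yields

$$\max_{N/2\le n\le N}W_n(\theta)\le CH_N(\vartheta)\qquad\text{whenever }\|\theta-\vartheta\|\le N^{-1/2}.\tag{A.9}$$

The integral of $H_N$ against the centered normal law with covariance $(1-3/N)I_k$ equals $\int W_Nf$. By Lemma A.1(a), the integral of $H_N$ over any fixed bounded set is therefore $O(1/N)$.

Fix $\beta>0$ and a bounded set $V$. Let $E_j$ be the set of $\theta\in V$ at which the left side of (A.9) exceeds $\beta$. By (A.9), a maximal $2N^{-1/2}$-separated subset of $E_j$ has $O(N^{k/2-1})$ points. So $E_j$ is covered by $O(2^{j(k-2)/2})$ balls of radius $2^{1-j/2}$. For $s>k-2$ the series $\sum_j2^{j(k-2-s)/2}$ converges, and hence $\limsup_jE_j$ has dimension at most $k-2$.

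Taking a countable union over $\beta$ and $V$ shows that $W_n(\theta)\to0$ outside a set of dimension at most $k-2$. Lemma A.1(b) completes the proof. ∎

## Appendix B: Proofs for Section 3

**Proof of Lemma 3.1**: The events $E_j=\{|\hat\varphi_n-\varphi_n(\theta_j)|\le\delta\}$ are disjoint. By (3.1) and the Cauchy-Schwarz inequality, $P_{n,\theta_j}(E_j)^2\le e^{KD^2}P_{n,z}(E_j)$. Sum over $j$. ∎

**Proof of Lemma 3.2**: All sample sizes in this proof belong to $\mathcal N$. For $\beta\in(0,1)$ put $\delta=\kappa\beta/3$ and $\tau=(e^{K\beta^2}-1)^{1/2}$. Given distinct and sufficiently close $\theta,\vartheta\in U$, use (3.2) with $z=\theta$ and $\rho=\|\theta-\vartheta\|/\beta$. We obtain an $n\ge\kappa\rho^{-2}$ such that

$$|\varphi_n(\theta)-\varphi_n(\vartheta)|>2\delta,\qquad n\|\theta-\vartheta\|^2\le\beta^2.$$

By (3.1), the total variation distance between $P_{n,\theta}$ and $P_{n,\vartheta}$ is at most $\tau$. Hence $p_{n,\theta}(\delta)+p_{n,\vartheta}(\delta)\ge1-\tau$. The bounded set

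$$\{\theta\in U:p_{n,\theta}(\delta)<(1-\tau)/2\text{ for all }n\ge N\}$$

thus contains no arbitrarily close pairs and is finite. Every $\theta\in U$ with $p^*(\theta)<1/2$ belongs to such a set for some $N$ and some rational $\beta$. This proves the first claim.

For the second, fix $\eta\in(0,1)$, $\delta\in(0,\kappa/4)$, and $N$. Put $J=e^K/\eta^2$ and

$$S=\{\theta\in U:p_{n,\theta}(\delta)\le1-\eta\text{ for all }n\ge N\}.$$

Let $T\subseteq S$ be non-empty with diameter at most $\rho$, where $\rho$ is small enough that (3.2) is available and $\kappa\rho^{-2}\ge N$. Choose $z\in T$ and the corresponding $n_1,\dots,n_k$.

By Lemma 3.1, $\varphi_{n_i}(T)$ contains at most $J$ values that are pairwise more than $2\delta$ apart. It is therefore covered by at most $J$ intervals of length $4\delta$. By (3.2), $T$ is a union of at most $J^k$ sets of diameter at most $(4\delta/\kappa)\rho$. Starting from a finite cover of $S$ and iterating gives

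$$\dim S\le\frac{k\log J}{\log(\kappa/(4\delta))}.$$

For every $\delta$, the set $\{\theta\in U:p^*(\theta)<1-\eta\}$ is contained in the union of the sets $S$ over $N$. Letting $\delta\to0$ shows that it has dimension zero. Take the union over rational $\eta$. ∎

**Proof of Lemma 3.3**: (a) Enlarge the set to a sequence of distinct points $\theta_1,\theta_2,\dots$. Let $j_n\to\infty$ so slowly that $n^{1/2}$ times the smallest distance among $\theta_1,\dots,\theta_{j_n}$ tends to infinity. Evaluate $\varphi_n$ at whichever of these points is nearest to $\bar Y$.

(b) By Lusin's theorem there is a compact set of positive measure to which every $\varphi_n$ has a continuous restriction. It has a non-empty perfect subset $P$. Start with one ball centered in $P$ and with $N_0=1$. At stage $j\ge1$ we construct $2^j$ closed balls with centers in $P$ and common radius $r_j\le1/j$, and an integer $N_j>N_{j-1}$, such that:

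(i) each ball of stage $j-1$ contains exactly two balls of stage $j$;

(ii) the smallest distance $s_j$ between centers satisfies $s_j\ge\max(4r_j,\,jN_j^{-1/2})$;

(iii) $|\varphi_n(\theta)-\varphi_n(z)|\le1/j$ for every center $z$, every $\theta\in P\cap B(z,r_j)$, and every $n\le N_j$.

To do so, first choose two points of $P$ in the interior of each previous ball, then choose $N_j$ large, and finally choose $r_j$ small. The limit set is an uncountable subset of $P$.

For $N_j<n\le N_{j+1}$, find the center of stage $j$ nearest to $\bar Y$. Select one of its two successors by a fair coin, and report the value of $\varphi_n$ there. The sign of the first coordinate of $Y_1-Y_2$ can serve as the coin.

Let $\theta$ be in the limit set. The correct ball of stage $j$ is found whenever $\|\bar Y-\theta\|<s_j/4$. By (ii) this event has probability tending to one. The correct successor is thus selected with probability tending to $1/2$, and the error is then at most $1/(j+1)$ by (iii). Hence $p^*(\theta)\le1/2$.

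(c) Repeat the construction with $P=\mathbb R^k$, choosing $N_j$ and the pairs of centers by (3.3). Centers in different parent balls are separated by a positive distance that does not depend on $N_j$. Thus (ii) holds for large $N_j$ and small $r_j$. For $n\in\mathcal N\cap(N_j,N_{j+1}]$, either successor of the correct ball now gives an error of at most $2/(j+1)$. Hence $p^*=0$ on the limit set. ∎
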